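# Near-Optimal Rook Codes for Batch Matrix Multiplication with Reused Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Rook Codes protect a batch of matrix products against failed workers. The inputs become coefficients of two sparse polynomials with exponent sets $P$ and $Q$, chosen so that every requested product is a coefficient of the product polynomial. The *recovery threshold* is measured by $|P+Q|$, the number of coefficients to be interpolated. For $n$ disjoint pairs of matrices, Censor-Hillel, Machino and Soto proved that its best value lies between $\omega(n)$ and $ne^{O(\sqrt{\log n})}$.

We ask what happens when inputs are reused, so that each of $n$ left factors and $n$ right factors takes part in up to $d$ requested products. In additive terms, the edges of a given bipartite graph must have uniquely represented sums, while the whole sumset stays small.

For every fixed $d\ge2$, we prove that the worst-case threshold lies between $\omega(n^{2d/(d+2)})$ and $n^{2d/(d+2)}e^{O(\sqrt{\log n})}$. If each matrix may be attached to $t\le d/2$ exponents instead of one, the same bounds hold with exponent $2d/(d+2t)$. The upper bound applies to every graph of maximum degree $d$, and the lower bound to almost every $d$-regular graph. For growing $d$ and one exponent per matrix, the worst-case threshold is $o(n^2)$ if and only if $d=o(\log n)$.

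## 1 Introduction

A master that distributes a computation cannot count on hearing back from every worker. Coding lets it finish from any sufficiently large set of responses. The required number of responses is called the recovery threshold [27].

We study this for a batch of matrix products. The master holds matrices $A_0,\dots,A_{n-1}$ and $B_0,\dots,B_{n-1}$. Its task is described by a *pattern*: a bipartite graph $G$ whose two sides are copies of $[n]=\{0,\dots,n-1\}$. It needs $A_iB_j$ for every edge $ij$ of $G$. This formulation is due to Tauz and Dolecek [25]. Ordinary batch matrix multiplication is the case in which $G$ is a perfect matching.

**Rook Codes for a pattern.** Rook Codes were introduced for matchings in [21, 22], and their definition extends directly. A code with $t$ *copies* assigns a set $P_i$ of at most $t$ non-negative integers to each $A_i$, and such a set $Q_j$ to each $B_j$. Put

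$$\tilde A(x)=\sum_{i\in[n]}\sum_{p\in P_i}A_ix^{p},\qquad \tilde B(x)=\sum_{j\in[n]}\sum_{q\in Q_j}B_jx^{q}.$$

The original codes have $t=1$. Worker $w$ returns $\tilde A(x_w)\tilde B(x_w)$, and the master interpolates $\tilde A\tilde B$. The requested products must then be available as coefficients.

**Property 1 (Decodability for $G$).** *For every edge $ij$ of $G$, some power of $x$ occurs in exactly one term of the expansion of $\tilde A(x)\tilde B(x)$, and this term involves $A_iB_j$.*

Write $P=\bigcup_iP_i$ and $Q=\bigcup_jQ_j$. Following [9], we take the recovery threshold of the code to be $|P+Q|$. This many responses determine $\tilde A\tilde B$ when, for example, the $x_w$ are distinct positive reals. All our lower bounds concern this quantity, for codes that satisfy Property 1.

Let $\mathtt{Recovery}_t(G)$ be the least threshold of such a code for $G$ with $t$ copies. Let $\mathtt{Recovery}_{d,t}(n)$ be its maximum over all patterns of maximum degree at most $d$. The parameter $t$ measures the encoding cost, since evaluating $\tilde A$ by Horner's rule takes up to $tn$ multiplications of a matrix by a scalar.

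**What does reuse cost?** Censor-Hillel, Machino and Soto [9] showed that for a perfect matching the threshold is $\omega(n)$ and at most $ne^{O(\sqrt{\log n})}$. For general patterns, two solutions are immediate. Polynomial Codes [27] use one copy and compute all $n^2$ products, with threshold $n^2$. Alternatively, $d$ copies turn the pattern into a matching, so [9] gives threshold $n^{1+o(1)}$ for fixed $d$, at $d$ times the encoding cost. Cheap encoding is the main reason to use Rook Codes [9, 21], so we would like to know whether this cost is necessary.

> **Question:** If every matrix takes part in at most $d$ products and is given at most $t$ exponents, how small can the recovery threshold of a Rook Code be?

### 1.1 Our Contribution

For all fixed $d\ge 2t$, we determine $\mathtt{Recovery}_{d,t}(n)$ to the same precision that [9] achieves for matchings.

**Lower Bound.** A typical pattern forces a polynomial loss as soon as $d>2t$.

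**Theorem 1.1 (Lower Bound).** *Fix integers $t\ge1$ and $d\ge2t$, and a constant $\lambda>0$. For large $n$, all but a $2^{-n}$ fraction of the $d$-regular patterns $G$ satisfy $\mathtt{Recovery}_t(G)>\lambda n^{2d/(d+2t)}$. In particular,*

$$\mathtt{Recovery}_{d,t}(n)=\omega\big(n^{2d/(d+2t)}\big).$$

We derive this from a counting theorem in additive combinatorics. A *rook labeling* of a bipartite graph $H$ gives integers $p_i$ to its left vertices and $q_j$ to its right vertices so that, for every edge $ij$,

$$p_{i'}+q_{j'}=p_i+q_j\quad\Longrightarrow\quad(i',j')=(i,j).$$

Here $(i',j')$ ranges over all pairs, including non-edges. Let $L(H)$ be the least value of $|P+Q|$ over the rook labelings of $H$ with its isolated vertices removed, where $P$ and $Q$ are the two sets of labels.

**Theorem 1.2.** *Fix an integer $\Delta\ge1$ and constants $\beta,\delta>0$. Let $n$ be sufficiently large, $f\ge n$, and $n\le N\le n^{2-\beta}$. Among the bipartite graphs $H$ on two copies of $[n]$ with $f$ edges and maximum degree at most $\Delta$, the number with $L(H)\le N$ is at most*

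$$\delta^nN^{2n}(N/n)^f.$$

To pass from labelings to codes, define a *$t$-splitting* of $G$ by replacing each vertex with $t$ copies, and each edge $ij$ with one edge between a copy of $i$ and a copy of $j$. Then

$$\mathtt{Recovery}_t(G)=\min\{L(H): H\text{ is a }t\text{-splitting of }G\}.\tag{1}$$

Indeed, given a code, choose one term as in Property 1 for every edge and discard the unused exponents. This gives a rook labeling of a splitting, without its isolated vertices. Conversely, such a labeling becomes a code after a translation that makes it non-negative.

**Proof of Theorem 1.1 given Theorem 1.2.** We may assume $\lambda\ge t$. Put $N=\lambda n^{2d/(d+2t)}$. A $t$-splitting of a $d$-regular pattern has $tn$ vertices on each side and $dn$ edges, and it determines the pattern. By (1) and Theorem 1.2, applied with $\Delta=d$ and $\beta=2t/(d+2t)$, the number of $d$-regular patterns with threshold at most $N$ is at most

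$$\delta^{tn}N^{2tn}(N/n)^{dn}=(\delta^t\lambda^{d+2t})^n\,n^{dn}.$$

The total number of $d$-regular patterns is $\Theta_d\big((dn)!/(d!)^{2n}\big)$ [7], which is at least $c_d^nn^{dn}$ for some $c_d>0$. Choose $\delta$ so that $\delta^t\lambda^{d+2t}\le c_d/2$. ∎

**Upper Bound.** Every pattern has a code that meets the exponent of Theorem 1.1.

**Theorem 1.3 (Upper Bound).** *Fix integers $t\ge1$ and $d\ge2t$. Every pattern of maximum degree at most $d$ has a Rook Code with $t$ copies whose exponents are all at most $n^{2d/(d+2t)}e^{O(\sqrt{\log n})}$. Consequently,*

$$\mathtt{Recovery}_{d,t}(n)=n^{2d/(d+2t)+o(1)}.$$

With one copy, the worst-case threshold is thus $n^{1+o(1)}$ for $d=2$, $n^{6/5+o(1)}$ for $d=3$, and $n^{4/3+o(1)}$ for $d=4$. For fixed $d$, the number of copies needed to guarantee threshold $n^{1+o(1)}$ is exactly $\lceil d/2\rceil$. Since Theorem 1.3 bounds the degrees of the polynomials, its codes work with any distinct evaluation points in any sufficiently large field.

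**Growing degrees.** We also find the degree at which a sparse pattern can cost as much as all $n^2$ products, up to a constant factor.

**Theorem 1.4.** *There are absolute constants $c,C>0$ such that, for all $n,d\ge1$,*

$$e^{-1}n^{2-8/d}\le\mathtt{Recovery}_{d,1}(n)\le Cn^{2-c/d}.$$

*Hence, for $d=d(n)$, we have $\mathtt{Recovery}_{d,1}(n)=o(n^2)$ if and only if $d=o(\log n)$.*

### 1.2 Related Work

The closest work is [9], which treats matchings using the Triangle Removal Lemma [19] and Behrend's construction [6]. We use both tools. Matthews and Soto [18] extend Rook Codes to function fields. Degree tables [10] pose a related sumset problem for secure multiplication, in which the requested products form a complete bipartite graph.

For general patterns, Tauz and Dolecek [25] construct codes from rational functions. They also observe that duplicating the inputs and applying Lagrange codes [26] or Cross Subspace Alignment codes [14] gives threshold $2|E(G)|-1$. These schemes are not Rook Codes, and our lower bounds do not apply to them. We know of no earlier subquadratic upper bound on $\mathtt{Recovery}_{3,1}(n)$, and no earlier lower bound beyond the one inherited from matchings.

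Alon, Benjamini, Zakharov and Zhukovskii [1] minimize the number of distinct sums *along the edges* of a graph labeled injectively in an abelian group. For random $d$-regular graphs with fixed $d\ge3$, they obtain $n^{1-2/d}$ up to logarithmic factors. Their aim is to make edge sums coincide, whereas our edge sums must be unique and we minimize the number of sums over all pairs. Their proofs and ours both use a count of labelings for the lower bound and ideas from universal graphs for the upper bound.

In particular, covering the edges several times by sparse subgraphs, and giving each subgraph its own coordinates, is an idea of Alon and Capalbo [2]. The version for graphs of bounded density is from [3]. On the counting side, we use Green's method for counting Freiman isomorphism classes [12] and hypergraph containers [5, 20]. Campos [8] earlier used containers to count sets with small sumset.

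### 1.3 Roadmap

Section 2 fixes notation. We prove Theorem 1.2 in Section 3, Theorem 1.3 in Section 4, and Theorem 1.4 in Section 5. Section 6 lists open problems.

## 2 Notation

For sets of integers we write $X\pm Y=\{x\pm y:x\in X,\ y\in Y\}$. Logarithms are natural unless a base is given. The letters $i,i'$ denote left vertices of a bipartite graph, and $j,j'$ denote right vertices. In Sections 3 and 4, implicit constants may depend on all parameters that are declared fixed. In Section 5 they are absolute.

## 3 An $\omega(n^{2d/(d+2t)})$ Lower Bound on the Recovery Threshold

This section proves Theorem 1.2. We use two known results.

**Theorem 3.1 (Containers [20, Corollary 3.6]).** *For every $\eta>0$ there is $C$ with the following property. Consider a 3-uniform hypergraph on $v\ge2$ vertices in which every two vertices lie in at most one edge. There is a family of at most $\exp(C\sqrt v\log v)$ vertex sets, each spanning at most $\eta v^2$ edges, such that every independent set is contained in one of them.*

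This is trivial if $v$ is bounded or there are at most $\eta v^2$ edges. Otherwise it is the cited result with parameter $\tau=\Theta_\eta(v^{-1/2})$.

**Theorem 3.2 (Triangle Removal Lemma [19]).** *For every $\eta>0$ there is $\eta'>0$ such that every graph with $v$ vertices and at most $\eta'v^3$ triangles can be made triangle-free by deleting at most $\eta v^2$ edges.*

**Overview.** A graph is determined by a rook labeling together with the set of its edge sums. If the labels come from a known set of size $N$, there are at most $N^{2n}$ labelings and about $(N/n)^f$ sets of edge sums. Lemma 3.3 reduces arbitrary integer labelings to this situation.

To gain the further factor $\delta^n$, we divide the left vertices into $h$ fixed classes. The labels of one class cannot help to represent an edge sum of another class. Lemmas 3.4 and 3.5 turn this into a restriction that is cheap to describe: apart from a small exceptional set, different classes draw their labels from disjoint sets.

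Throughout the section, $\Delta,\beta,n,f,N$ are as in Theorem 1.2, and $\rho=1/\log^2n$. For $S\subseteq\mathbb Z$, an *$S$-model* is a bipartite graph of maximum degree at most $\Delta$, with sides contained in $[n]$, together with a rook labeling such that:

* **(M1)** All labels lie in $S$, the labels on each side are distinct, and $|P+Q|\le N$.
* **(M2)** For every $j$, at most $\rho n$ vertices $i$ satisfy $p_i+q_j\notin S$.

**Lemma 3.3.** *There is a family of $2^{o(n)}$ sets $S\subseteq\mathbb Z$, each of size at most $N$, with the following property. Every graph $H$ counted in Theorem 1.2 has a subgraph $H'$ that omits at most $3\Delta\rho n$ edges and carries an $S$-model for some $S$ in the family.*

**Proof.** Remove the isolated vertices of $H$ and fix a rook labeling with $|P+Q|\le N$. Each side still has at least $n/\Delta$ vertices. The labels on each side are distinct, because every vertex lies in an edge with a unique sum.

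Sample each vertex independently with probability $\rho$, and let $P_0,Q_0$ be the sampled labels. Call a pair $(i,j)$ *missed* if $p_i+q_j\notin P_0+Q_0$. The representations of a given sum are vertex-disjoint. A sum with $w$ representations therefore contributes $w(1-\rho^2)^w\le\rho^{-2}$ missed pairs in expectation. By Markov's inequality, some sample has at most $6\rho n$ vertices and at most $3N/\rho^2$ missed pairs.

Call a vertex *heavy* if it lies in more than $\rho n$ missed pairs. There are at most $6N/(\rho^3n)\le\rho n$ heavy vertices, since $N\le n^{2-\beta}$. Choose non-heavy vertices $i_*,j_*$ and add them to the sample, which creates no missed pair. Translate the two sides so that $p_{i_*}=q_{j_*}=0$, and put $S=P_0+Q_0$.

Delete the heavy vertices and the vertices that form a missed pair with $i_*$ or $j_*$. At most $3\rho n$ vertices are deleted. All remaining labels lie in $S$, so what remains is an $S$-model. Also $|S|\le N$.

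It remains to limit the number of sets $S$. List $P_0$ and then $Q_0$ as a vector $z\in\mathbb Z^k$, where $k\le6\rho n+2$. Define its *type* to consist of $|P_0|$, $|Q_0|$, and the set

$$\{\xi\in\mathbb Z^k:\|\xi\|_1\le8,\ \langle\xi,z\rangle=0\}.$$

As in [12], this set is determined by its linear span, and hence by a list of $k$ of its members. There are at most $(2k+1)^8$ possible members, so the number of types is $\exp(O(\rho n\log n))=2^{o(n)}$.

Fix one representative $\tilde z$ of each type that occurs, with corresponding set $\tilde S$. The map $z_a+z_b\mapsto\tilde z_a+\tilde z_b$ is a well-defined bijection from $S$ to $\tilde S$. Both it and its inverse preserve the equations $s_1+s_2=s_3+s_4$ and $s_1+s_2=s_3$. It therefore carries $S$-models to $\tilde S$-models. The sets $\tilde S$ form the required family. ∎

Next we place most labels inside sets with small sumsets. The final step of the proof is the usual count of paths of length three from the Balog–Szemerédi–Gowers theorem; see [24].

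**Lemma 3.4.** *Fix $0<\varepsilon<1$, and let $|S|\le N$. There is a family of $N^{O(1)}$ triples $(X,Y,R)$ of subsets of $S$, with $|R|\le\varepsilon N$, such that:*

1. *In each triple, either $X=Y=\emptyset$, or*
$$|X|\ge\varepsilon N/2,\qquad |X-X|\le2N/\varepsilon,\qquad |X+Y|\le2N/\varepsilon^2.\tag{2}$$
2. *For every $S$-model there is a triple such that all but $o(n)$ edges $ij$ satisfy $p_i\in R$, or $q_j\in R$, or $(p_i,q_j)\in X\times Y$.*

**Proof.** Given a model, start with $W=S$. As long as some $j$ has $x+q_j\notin S$ for more than $\varepsilon N/8$ elements $x\in W$, replace $W$ with $W\cap(S-q_j)$. There are at most $8/\varepsilon$ steps, each specified by an element of $S$. Thus there are $N^{O(1)}$ possible final sets $W$. By (M2), all but $8\rho n/\varepsilon=o(n)$ of the labels $p_i$ lie in $W$.

The triple will depend only on $W$. Put

$$Y=\big\{y\in S:\ |\{x\in W:x+y\notin S\}|\le\varepsilon N/8\big\}.$$

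This set contains every $q_j$. If $W$ or $Y$ has size at most $\varepsilon N$, let $R$ be that set and use $(\emptyset,\emptyset,R)$.

Otherwise, let $R$ consist of the $x\in W$ with $x+y\notin S$ for more than $|Y|/4$ elements $y\in Y$, and put $X=W\setminus R$. Double counting gives $|R|\le\varepsilon N/2$, so $|X|\ge\varepsilon N/2$. Part 2 holds in both cases because degrees are bounded.

We verify the other two bounds in (2). For $x,x'\in X$, the identity $x-x'=(x+y)-(x'+y)$ has both terms in $S$ for at least $|Y|/2$ choices of $y\in Y$. Hence $|X-X|\le2N^2/|Y|\le2N/\varepsilon$.

For $x\in X$ and $y\in Y$, consider

$$x+y=(x+y')-(x'+y')+(x'+y),\qquad (x',y')\in W\times Y.$$

The three terms lie outside $S$ for at most $1/4$, $1/8$ and $1/8$ of the pairs, respectively. So at least $|W||Y|/2$ distinct triples in $S^3$ have alternating sum $x+y$. Hence $|X+Y|\le2N^3/(|W||Y|)\le2N/\varepsilon^2$. ∎

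The next lemma combines containers with the standard passage from triangle removal to removal for the equation $x+y=z$ [15].

**Lemma 3.5.** *Fix $\varepsilon,\eta>0$, and let $X,Y$ be sets of at most $N$ integers that satisfy (2). There is a family of $2^{o(n)}$ quadruples $(X^*,Y^*,Z^*,R^*)$, each with*

$$X^*\subseteq X,\qquad (X^*+Y^*)\cap Z^*=\emptyset,\qquad |R^*|\le\eta N,$$

*and with the following property. Whenever $X'\subseteq X$, $Y'\subseteq Y$ and $Z'\subseteq X+Y$ satisfy $(X'+Y')\cap Z'=\emptyset$, some quadruple has*

$$X'\setminus R^*\subseteq X^*,\qquad Y'\setminus R^*\subseteq Y^*,\qquad Z'\setminus R^*\subseteq Z^*.$$

**Proof.** Form a hypergraph on disjoint copies of $X$, $Y$ and $X+Y$, with edges $(x,y,x+y)$. It has $\Theta(N)$ vertices, and every two vertices lie in at most one edge. The triples $(X',Y',Z')$ above are its independent sets.

For any fixed $\eta'>0$, Theorem 3.1 gives $\exp(O(\sqrt N\log N))=2^{o(n)}$ containers $(C_1,C_2,C_3)$, each spanning at most $\eta'N^2$ edges.

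For each container, build a tripartite graph on copies of $X-X$, $X$ and $X+Y$. For vertices $v_1,v_2,v_3$ in these respective parts, include

* $v_1v_2$ if $v_2-v_1\in C_1$;
* $v_2v_3$ if $v_3-v_2\in C_2$;
* $v_1v_3$ if $v_3-v_1\in C_3$.

Mark each edge with the indicated difference. A hyperedge $(x,y,x+y)$ of the container gives the $|X|$ vertex-disjoint triangles $(v-x,v,v+y)$ with $v\in X$, and every triangle arises in this way. The graph thus has $\Theta(N)$ vertices and at most $\eta'N^3$ triangles. If $\eta'$ is small enough, Theorem 3.2 lets us destroy them by deleting at most $\eta\varepsilon N^2/6$ edges.

Let $R^*$ be the set of integers that mark at least $|X|/3$ deleted edges. By (2), $|R^*|\le\eta N$. For every hyperedge of the container, each of its $|X|$ triangles loses an edge, so one of $x,y,x+y$ lies in $R^*$. Take $X^*,Y^*,Z^*$ to be $C_1,C_2,C_3$ with $R^*$ removed. ∎

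**Proof of Theorem 1.2.** Fix an integer $h\ge2$, to be chosen at the end. Given $H$, take $S$ and a model on $H'$ from Lemma 3.3. Take $(X,Y,R)$ from Lemma 3.4 with $\varepsilon=1/h$.

Suppose first that (2) holds. For $a\in[h]$, consider the three sets

$$X\cap\{p_i:i\equiv a\},\qquad Y\cap Q,\qquad (X+Y)\cap\{p_i+q_j:ij\in E(H'),\ i\not\equiv a\},$$

where congruences are modulo $h$. Since edge sums are unique, the sum of the first two sets is disjoint from the third. Lemma 3.5, with $\eta=1/h^2$, supplies a quadruple $(X_a,Y_a,Z_a,R_a)$ for them. Put

$$\bar R=R\cup\bigcup_aR_a,\qquad D_a=X_a\setminus\bigcup_{b\ne a}X_b.$$

If instead $X=Y=\emptyset$, put $\bar R=R$ and $D_a=\emptyset$. In both cases $|\bar R|\le2N/h$, and the $D_a$ are disjoint subsets of $S$.

Let $ij$ be an edge of $H'$ with $(p_i,q_j)\in X\times Y$, and suppose that none of $p_i,q_j,p_i+q_j$ lies in $\bar R$. For $a=i\bmod h$ we have $p_i\in X_a$. For $b\ne a$ we have $q_j\in Y_b$ and $p_i+q_j\in Z_b$, so $p_i\notin X_b$. Thus $p_i\in D_a$. Together with Lemma 3.4, this shows that all but $o(n)$ edges of $H'$ satisfy

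$$p_i\in\bar R\cup D_{i\bmod h},\quad\text{or}\quad q_j\in\bar R,\quad\text{or}\quad p_i+q_j\in\bar R.\tag{3}$$

Since $f\ge n$, at least $n/2$ edges satisfy (3). Call a left vertex *special* if it satisfies the first condition, and a right vertex *special* if it satisfies the second. Let $s$ be the number of special vertices, and let $T\subseteq P+Q$ be the set of edge sums of $H'$. Then

$$s+|T\cap\bar R|\ge n/(2\Delta).\tag{4}$$

We now count. There are $2^{o(n)}$ choices for $S$, $\bar R$, the sets $D_a$, and the edges of $H$ omitted from $H'$. There are at most $4^n$ choices for the vertex set of $H'$. Once these are fixed, $H$ is determined by the labels and $T$, because the edges of $H'$ are exactly the pairs whose sum lies in $T$.

Give each choice of labels in $S$ with $|P+Q|\le N$, and of $T\subseteq P+Q$, the weight

$$h^{\,s+|T\cap\bar R|}(n/N)^{|T|}.$$

By (4), every choice that arises from a graph $H$ has weight at least $h^{n/(2\Delta)}(n/N)^f$. We bound the total weight from above. For fixed labels, the sum over $T$ of $h^{|T\cap\bar R|}(n/N)^{|T|}$ is at most

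$$(1+n/N)^N(1+hn/N)^{2N/h}\le e^{3n}.$$

Next, $\sum_{i\in[n]}|D_{i\bmod h}|\le\lceil n/h\rceil N\le2nN/h$. The sum of $h^s$ over all choices of labels is therefore at most

$$(3N)^n\prod_{i\in[n]}\big(3N+h|D_{i\bmod h}|\big)\le(3N)^{2n}e^{2n/3}.$$

As $4\cdot9\cdot e^{11/3}<2000$, the number of graphs $H$ is at most

$$2000^n\,h^{-n/(2\Delta)}N^{2n}(N/n)^f$$

for large $n$. Taking $h\ge(2000/\delta)^{2\Delta}$ completes the proof. ∎

## 4 An $n^{2d/(d+2t)}e^{O(\sqrt{\log n})}$ Upper Bound for the Recovery Threshold

We prove a more general statement, in which the exponent depends on the density of the graph.

**Theorem 4.1.** *Fix integers $a\ge b\ge1$ and $\Delta\ge2$. Let $H$ be a bipartite graph with at most $n$ vertices on each side and maximum degree at most $\Delta$. Suppose that $b|E(F)|\le a|V(F)|$ for every subgraph $F$. Then $H$ has a rook labeling by non-negative integers that are at most $n^{2a/(a+b)}e^{O(\sqrt{\log n})}$.*

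We need the following form of the Local Lemma. It follows from the usual asymmetric form by assigning the value $2\Pr[\mathcal B]$ to each bad event $\mathcal B$.

**Theorem 4.2 (Local Lemma [11, 13]).** *Consider finitely many bad events, each determined by a specified subset of a finite family of independent random variables. For any event $\mathcal E$ specified in this way, let $\sigma(\mathcal E)$ be the sum of the probabilities of the bad events that share a variable with it. Suppose that $\sigma(\mathcal B)\le1/4$ for every bad event $\mathcal B$. Then with positive probability no bad event occurs. Moreover, conditioning on this at most doubles the probability of any event $\mathcal E$ with $\sigma(\mathcal E)\le1/4$.*

**Overview.** Each vertex receives $K$ random digits from $[r]$, correlated so that the ends of every edge agree in $u$ prescribed positions. We append some squared norms, as in Behrend's construction [6]. These force any competing pair with the same sum to agree with the edge in those $u$ positions.

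A typical competitor must then satisfy two equations in each of these positions and one in each other position. This has probability at most $r^{-K-u}$. There are $n^2$ competitors, so we take $r^{K+u}$ slightly above $n^2$. The labels have size about $r^K$, and the next lemma lets us take $u/K$ close to $b/a$.

**Lemma 4.3.** *Let $H$ be as in Theorem 4.1, and let $k\ge2$. There are $ak$ partitions of $V(H)$ into clusters of size at most $2\Delta^k$, such that the ends of every edge share a cluster in at least $b(k-1)$ of the partitions.*

**Proof.** We first cover $H$ by subgraphs with at most one cycle per component, as in [3]. Give each edge $b$ tokens. By Hall's theorem and the density assumption, each token can be assigned to an end of its edge so that no vertex receives more than $a$ tokens.

The tokens form a bipartite multigraph between $E(H)$ and $V(H)$ of maximum degree at most $a$. By König's theorem it has a proper edge coloring with $a$ colors. Let $H_c$ be the spanning subgraph of $H$ whose edges have a token of color $c$. Every edge lies in $b$ of these subgraphs. The edges of $H_c$ are assigned to distinct ends, so each component of $H_c$ is a tree with at most one extra edge.

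We now cut along layers, as in [4]. Take a breadth-first search tree in each component of $H_c$. Since the graph is bipartite, every edge joins consecutive layers. For $g\in[k]$, delete the edges between layers $\ell$ and $\ell+1$ whenever $\ell\equiv g\pmod k$. The remaining components are the clusters of partition $(c,g)$.

The trees break into pieces with at most $k$ layers, and hence at most $\Delta^k$ vertices. The extra edge joins at most two pieces. Each edge of $H_c$ is deleted for exactly one $g$, which proves the lemma. ∎

**Proof of Theorem 4.1.** We may assume that $n$ is large. Apply Lemma 4.3 with $k=\lceil\sqrt{\log n}\rceil$, and put $K=ak$ and $u=b(k-1)$. For each edge $ij$, choose a set $U_{ij}\subseteq[K]$ of exactly $u$ partitions in which $i$ and $j$ share a cluster.

Call two vertices *near* if they are equal, are adjacent, or share a cluster in some partition. Each vertex is near at most $D=2K\Delta^k+\Delta$ vertices. Color the vertices greedily with $D^2$ colors so that distinct vertices near a common vertex have different colors. Set

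$$\Lambda=112\Delta D^2,\qquad r=\big\lceil(\Lambda n)^{2/(K+u)}\big\rceil.$$

Then $r^{K+u}\ge\Lambda^2n^2$. Since $u\le K$, also $r^K\ge\Lambda n$.

*The labels.* Give every cluster of every partition an independent uniform digit in $[r]$. Let $x(v)\in[r]^K$ list the digits of the clusters containing $v$. Write $x_U(v)$ for its restriction to $U\subseteq[K]$.

The *tag* $\tau(v)$ consists of the color of $v$ and the set of pairs

$$\big(U_{ij},\ \|x_{U_{ij}}(v)\|_2^2\big),\qquad ij\text{ an edge containing }v.$$

There are at most $M=D^2(2^KKr^2+1)^\Delta$ possible tags, and we identify them with elements of $[M]$. Define

$$p_i=(x(i),\tau(i),0),\qquad q_j=(x(j),0,\tau(j)).$$

Read these vectors as integers, using base $2r$ in the first $K$ positions and base $M$ in the last two. Adding a left label to a right label produces no carry, so it is enough to consider vector sums. All labels are below $(2r)^KM^2$.

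*The bad events.* Suppose that $ij$ is an edge and $p_{i'}+q_{j'}=p_i+q_j$ for some $(i',j')\ne(i,j)$. Then $\tau(i')=\tau(i)$ and $\tau(j')=\tau(j)$. Put $U=U_{ij}$ and $z=x_U(i)=x_U(j)$. The tags show that $x_U(i')$ and $x_U(j')$ have the same norm as $z$. Their sum is $2z$, so the parallelogram law shows that both equal $z$.

Accordingly, consider all quadruples $(i,j,i',j')$ in which $ij$ is an edge, $(i',j')\ne(i,j)$, and $i',j'$ have the colors of $i,j$, respectively. For each, define the bad event

$$x(i')+x(j')=x(i)+x(j)\quad\text{and}\quad x_{U_{ij}}(i')=x_{U_{ij}}(j').\tag{5}$$

If none occurs, we have a rook labeling.

*Their probabilities.* If $i'\ne i$, the coloring ensures that $i'$ is near neither $i$ nor $j$. In each coordinate of the first equation in (5), the digit of $i'$ thus occurs on the left with coefficient 1 or 2, and does not occur on the right. The same holds for $j'$ if $j'\ne j$. Every bad event therefore has probability at most $r^{-K}$.

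Call a quadruple *generic* if $i'\ne i$, $j'\ne j$, and $i'$ is not near $j'$. In this case $x(i')$ and $x(j')$ are uniform and independent, even conditionally on $x(i)$ and $x(j)$. Both of their digits are prescribed in each position of $U_{ij}$. So (5) has probability at most $r^{-2u}r^{-(K-u)}=r^{-K-u}$.

A vertex belongs to at most $2\Delta n^2$ quadruples. It belongs to at most $\Delta n(D+2)$ non-generic quadruples as an end of the edge, and to at most $\Delta n(D+1)$ other non-generic quadruples. The probabilities of the bad events involving it thus sum to at most

$$2\Delta n^2r^{-K-u}+5\Delta Dn\,r^{-K}\le7\Delta D/\Lambda.$$

Two events share a digit only if a vertex of one is near a vertex of the other. Hence $\sigma(\mathcal B)\le4D\cdot7\Delta D/\Lambda=1/4$ for every bad event $\mathcal B$. Theorem 4.2 now gives a rook labeling.

*The size.* Each of $2^K,D,\Lambda,r,M$ is $e^{O(\sqrt{\log n})}$, and

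$$\frac{2K}{K+u}=\frac{2a}{a+b-b/k}=\frac{2a}{a+b}+O(1/k).$$

Therefore

$$(2r)^KM^2\le4^K(\Lambda n)^{2K/(K+u)}M^2=n^{2a/(a+b)}e^{O(\sqrt{\log n})}.\qquad∎$$

**Proof of Theorem 1.3.** We construct a $t$-splitting in which every subgraph $F$ satisfies $2t|E(F)|\le d|V(F)|$. Theorem 4.1, with $a=\Delta=d$, $b=2t$ and $tn$ vertices per side, then gives the code.

Properly color the edges of $G$ with the colors $[d]$. Divide $[2td]$ into $d$ consecutive intervals of length $2t$, one for each color. Also divide it into $2t$ consecutive blocks of length $d$. Index the copies of each left vertex by the even-numbered blocks, and the copies of each right vertex by the odd-numbered blocks.

Since $2t\le d$, the interval of each color lies in the union of two consecutive blocks. Attach each edge of that color to the copies of its ends indexed by these two blocks.

For each edge, charge every integer in its color's interval to the end whose block contains that integer. Each edge makes $2t$ charges. The edges at a vertex have distinct colors, so the integers charged to that vertex are distinct elements of one block. Each vertex thus receives at most $d$ charges, which gives the required inequality. ∎

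## 5 Rook Codes for Patterns of Growing Degree

This section proves Theorem 1.4. The tags of Section 4 record information about every incident edge, which is too expensive when $d$ approaches $\log n$. We instead use binary digits, as in [21], and make the ends of each edge slightly correlated.

We need the following rounding theorem.

**Theorem 5.1 (Spencer [23]; see also [17]).** *There is an absolute constant $C_0$ with the following property. For any $x_1,\dots,x_d\in[-1,1]^k$ and $y^0\in[-1,1]^k$, some $y\in\{\pm1\}^k$ satisfies $|\langle x_i,y-y^0\rangle|\le C_0\sqrt d$ for all $i$.*

The next lemma follows from it by standard arguments, which we include.

**Lemma 5.2.** *There are absolute constants $\alpha,c_0\in(0,1/2]$ such that the following holds for $1\le d\le c_0k$. Let $x_1,\dots,x_d$ be independent and uniform in $\{\pm1\}^k$. With probability at least $1-e^{-\alpha k}$, some $y\in\{\pm1\}^k$ satisfies $\langle x_i,y\rangle\ge\alpha k/\sqrt d$ for all $i$.*

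**Proof.** Let $\xi_1,\dots,\xi_k\in\{\pm1\}^d$ be the columns of the matrix with rows $x_i$. Put $\varphi(s)=\min(|s|,1)$ and

$$\Phi=\min_{\|w\|_2=1}\ \sum_{\ell=1}^k\varphi(\langle w,\xi_\ell\rangle).$$

For a unit vector $w$, the variable $\langle w,\xi_\ell\rangle$ has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$. Each summand thus has expectation at least $3/32$.

The function $\varphi$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality [16, Theorem 4.12] give

$$\mathbb E\sup_{\|w\|_2=1}\Big|\sum_\ell\big(\varphi(\langle w,\xi_\ell\rangle)-\mathbb E\varphi(\langle w,\xi_\ell\rangle)\big)\Big|\le4\,\mathbb E\Big\|\sum_\ell\xi_\ell\Big\|_2\le4\sqrt{kd}.$$

So $\mathbb E\Phi\ge k/12$ if $c_0$ is small enough. Changing one column changes $\Phi$ by at most 1. By the bounded differences inequality, $\Phi\ge k/24$ with probability at least $1-e^{-k/288}$.

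On this event, every probability vector $w$ satisfies

$$\Big\|\sum_iw_ix_i\Big\|_1\ge\frac{k\|w\|_2}{24}\ge\frac{k}{24\sqrt d}.$$

By the minimax theorem, some $y^0\in[-1,1]^k$ has $\langle x_i,y^0\rangle\ge k/(24\sqrt d)$ for all $i$. Rounding with Theorem 5.1 loses at most $C_0\sqrt d\le k/(48\sqrt d)$, again if $c_0$ is small enough. We may take $\alpha=1/288$. ∎

**Proof of Theorem 1.4.** *Lower bound.* Consider any integer labeling of all $2n$ vertices. The set of equations $p_i+q_j=p_{i'}+q_{j'}$ that it satisfies is determined by a spanning list of $2n$ of them. There are therefore at most $n^{8n}$ possibilities for the graph of pairs with unique sums. If $|P+Q|\le N$, this graph has at most $N$ edges.

A graph with at most $N$ edges has at most $(N/n)^n$ perfect matchings, since their number is at most the product of the left degrees. It contains a uniformly random perfect matching with probability less than $(eN/n^2)^n$.

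Let $G$ be the union of $d$ independent random perfect matchings. It has maximum degree at most $d$ and no isolated vertices. For $N=e^{-1}n^{2-8/d}$,

$$\Pr[L(G)\le N]<n^{8n}(eN/n^2)^{dn}=1.$$

*Upper bound.* Let $G$ have maximum degree at most $d$, and put $k=\lfloor\frac12\log_2n\rfloor$. If $n$ is bounded or $d>c_0k$, then $n^{1/d}=O(1)$, and the bound $n^2$ suffices. So assume that $n$ is large and $d\le c_0k$. Set

$$\theta=\alpha/\sqrt d,\qquad\Lambda=200d^3,\qquad r=\big\lceil\Lambda n^22^{-(3+\theta)k/2}\big\rceil.$$

Since $\theta\le1/2$, we have $r\ge n^{9/8}$.

Give the left vertices independent uniform vectors $x_i\in\{\pm1\}^k$. Call $y\in\{\pm1\}^k$ *valid for $j$* if $\langle x_i,y\rangle\ge\theta k$ for every neighbor $i$ of $j$. Using independent private randomness at $j$, choose $y_j$ uniformly among the valid vectors, or among all vectors if none is valid. By symmetry under sign changes of coordinates, each $y_j$ is uniform in $\{\pm1\}^k$.

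Also give every vertex $v$ an independent uniform $z_v\in[r]$. Put

$$p_i=(x_i,z_i),\qquad q_j=(y_j,z_j).$$

Reading these vectors in a sufficiently large base gives integer labels with the same equalities between sums. Call two vertices *near* if their distance in $G$ is at most 2. Each vertex is near at most $3d^2$ vertices, and the labels of vertices that are not near depend on disjoint variables.

There are two kinds of bad events. The first is that a vertex $j$ has no valid vector. By Lemma 5.2, this has probability at most $e^{-\alpha k}$. The second, for an edge $ij$ and a pair $(i',j')\ne(i,j)$, is

$$\langle x_i,y_j\rangle\ge\theta k\quad\text{and}\quad p_{i'}+q_{j'}=p_i+q_j.\tag{6}$$

If no bad event occurs, we have a rook labeling.

The last coordinate shows that (6) always has probability at most $1/r$. Call the quadruple *generic* if $i'$ is not near $j'$ and neither is near $i$ or $j$. When $\langle x_i,y_j\rangle\ge\theta k$, the vector $x_i+y_j$ has at most $(1-\theta)k/2$ zero coordinates. It then has at most $2^{(1-\theta)k/2}$ representations as a sum of two sign vectors. For a generic quadruple, (6) therefore has probability at most

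$$r^{-1}\,2^{(1-\theta)k/2}\,4^{-k}\le\frac1{\Lambda n^2}.$$

Each vertex belongs to at most $2dn^2$ quadruples, of which $O(d^3n)$ are not generic. Since $d\le\log n$, the probabilities of the bad events involving it sum to at most

$$e^{-\alpha k}+\frac{2d}{\Lambda}+O(d^3n^{-1/8})\le\frac1{50d^2}.$$

Thus $\sigma(\mathcal E)\le12/50<1/4$ for every bad event, and for every event $\mathcal E$ determined by the labels of two vertices. We apply Theorem 4.2 and condition on the absence of bad events.

It remains to count the sums. If $\langle x_i,y_j\rangle\le\theta k/2$, then $x_i+y_j$ has at most $(1+\theta/2)k/2$ nonzero coordinates. Choosing their positions, their signs, and the last coordinate shows that such pairs produce at most

$$2^k\cdot2^{(1+\theta/2)k/2}\cdot2r\le4\Lambda n^22^{-\theta k/4}$$

distinct sums.

For a non-edge $(i,j)$, the vectors $x_i,y_j$ are independent before conditioning. By Hoeffding's inequality and Theorem 4.2, the conditional probability that $\langle x_i,y_j\rangle>\theta k/2$ is at most $2e^{-\theta^2k/8}$. There are at most $dn$ edges. Hence some rook labeling has

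$$|P+Q|\le800d^3n^22^{-\theta k/4}+2n^2e^{-\alpha^2k/(8d)}+dn.$$

As $d\le k$, we have $\theta k\ge\alpha\max(\sqrt d,k/d)$, so $d^32^{-\theta k/4}=O(2^{-\alpha k/(8d)})$. All three terms are therefore $O(n^{2-c/d})$ for an absolute constant $c>0$. ∎

## 6 Discussion

With one exponent per matrix, the near-linear threshold of [9] survives for every pattern of maximum degree two, and fails by a power of $n$ for almost every 3-regular pattern. For fixed $d\ge2t$, the exponent $2d/(d+2t)$ describes how much of this loss additional copies can recover. Several questions remain.

**The lower-order factor.** Our bounds leave a factor between $\omega(1)$ and $e^{O(\sqrt{\log n})}$. As in [9], the two ends come from triangle removal and Behrend's construction. Is the true factor for $d\ge3$ determined by the one for matchings?

**Explicit hard patterns.** Theorem 1.1 is proved by counting. It would be interesting to find explicit 3-regular patterns with $L(G)\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

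**Unbounded degrees.** The exponent in Theorem 4.1 depends only on the density, but the proof needs bounded degrees. Does the bound $n^{2a/(a+b)+o(1)}$ hold without this assumption?

## References

[1] N. Alon, I. Benjamini, G. Zakharov and M. Zhukovskii. Sums along the edges of bounded degree graphs. arXiv:2507.01138, 2025.

[2] N. Alon and M. Capalbo. Sparse universal graphs for bounded-degree graphs. *Random Structures & Algorithms* 31, 2007.

[3] N. Alon, N. Dodson, C. Jackson, R. McCarty, R. Nenadov and L. Southern. Universality for graphs with bounded density. arXiv:2311.05500, 2023.

[4] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[5] J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28, 2015.

[6] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32, 1946.

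[7] A. Békéssy, P. Békéssy and J. Komlós. Asymptotic enumeration of regular matrices. *Studia Sci. Math. Hungar.* 7, 1972.

[8] M. Campos. On the number of sets with a given doubling constant. arXiv:1811.05793, 2018.

[9] K. Censor-Hillel, Y. Machino and P. Soto. Near-optimal fault tolerance for efficient batch matrix multiplication via an additive combinatorics lens. arXiv:2312.16460, 2023.

[10] R. G. L. D'Oliveira, S. El Rouayheb, D. Heinlein and D. Karpuk. Degree tables for secure distributed matrix multiplication. arXiv:2106.09816, 2021.

[11] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

[12] B. Green. Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica* 25, 2005.

[13] B. Haeupler, B. Saha and A. Srinivasan. New constructive aspects of the Lovász Local Lemma. *J. ACM* 58, 2011.

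[14] Z. Jia and S. A. Jafar. Cross subspace alignment codes for coded distributed batch computation. *IEEE Trans. Inform. Theory* 67, 2021.

[15] D. Král', O. Serra and L. Vena. A combinatorial proof of the removal lemma for groups. *J. Combin. Theory Ser. A* 116, 2009.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.

[18] G. L. Matthews and P. Soto. Algebraic geometric rook codes for coded distributed computing. arXiv:2405.09746, 2024.

[19] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, 1978.

[20] D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.* 201, 2015. arXiv:1204.6595.

[21] P. Soto, X. Fan, A. Saldivia and J. Li. Rook coding for batch matrix multiplication. *IEEE Trans. Commun.*, 2022.

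[22] P. Soto and J. Li. Straggler-free coding for concurrent matrix multiplications. In *ISIT*, 2020.

[23] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289, 1985.

[24] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[25] L. Tauz and L. Dolecek. Variable coded batch matrix multiplication. arXiv:2105.06162, 2021.

[26] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi and A. S. Avestimehr. Lagrange coded computing: optimal design for resiliency, security, and privacy. In *AISTATS*, 2019.

[27] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr. Polynomial codes: an optimal design for high-dimensional coded matrix multiplication. In *NIPS*, 2017.
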